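# THE COST OF MINIMIZING CONVEX FUNCTIONS WITH ELLIPSOIDAL LEVEL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davidon showed that $n+1$ values and gradients locate the minimizer of a cupped conic function, although its level sets need be neither similar nor concentric. This paper determines what remains of that result for arbitrary ellipsoidal level sets. Consider convex functions on the unit ball of $\mathbb R^n$, $n\ge2$, which are constant on its boundary and whose level sets are ellipsoids. The number of exact evaluations of value and subgradient needed for relative accuracy $\varepsilon$ has order $\varepsilon^{-1/\sqrt2}$ when $n^{-\sqrt2}\le\varepsilon\le\frac12$, and order $n\log(1/\varepsilon)/\log n$ for smaller $\varepsilon$. When $n$ and $\log(1/\varepsilon)/\log n$ both tend to infinity, the leading constant is $1/\sqrt2$. The lower bounds hold for randomized algorithms, and a deterministic algorithm attains them.

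## 1. Introduction

The level sets of a positive definite quadratic are similar, concentric ellipsoids. Davidon [4] gave up both properties in passing to conic functions, yet he could still compute a minimizer from $n+1$ evaluations. His level sets remain tied together, since after an affine change of variables they share a focus and a directrix. This paper removes that tie, and asks only that the function be convex and that each level set be some ellipsoid. One level set is given, and is taken to be the unit ball.

Let $N(n,\varepsilon)$ be the number of evaluations needed to minimize every such function to within $\varepsilon$ times its range. The precise definition is in § 2.

**THEOREM 1.** *For $n\ge2$ and $0<\varepsilon\le\frac12$,*

$$N(n,\varepsilon)\asymp\begin{cases}\varepsilon^{-1/\sqrt2}&\text{if }\varepsilon\ge n^{-\sqrt2},\\[2pt] n\log(1/\varepsilon)/\log n&\text{if }\varepsilon\le n^{-\sqrt2}.\end{cases}$$

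*If $n\to\infty$ and $\log(1/\varepsilon)/\log n\to\infty$, then*

$$N(n,\varepsilon)=\Big(\frac1{\sqrt2}+o(1)\Big)\frac{n\log(1/\varepsilon)}{\log n}.$$

*The lower bounds hold for randomized algorithms, and the upper bounds for a deterministic one.*

Three comments place this result.

1) Finite termination does not extend to this class. The roughly $n$ evaluations which finish a conic must be spent again for each factor $n^{\sqrt2+o(1)}$ gained in accuracy.

2) Ellipsoidal level sets nevertheless help. General convex functions need order $n\log(1/\varepsilon)$ evaluations by deterministic algorithms when $\varepsilon$ is small, and Lipschitz ones need order $\varepsilon^{-2}$ when $n$ is large [10]. Theorem 1 improves both rates without any bound on derivatives.

3) The exponent is geometric. Convexity allows the level set at relative height $\theta$ to have an aspect ratio of order $\theta^{-1/\sqrt2}$, and no more.

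Section 2 fixes terms, and § 3 proves the bound on aspect ratios. Section 4 gives the algorithm. Section 5 constructs the hard functions and is independent of § 4. Section 6 discusses earlier work.

Norms are Euclidean or spectral, and logarithms are natural. The symbols $O$ and $\asymp$ hide absolute constants unless stated otherwise.

## 2. Definitions and first consequences

$B$ is the closed unit ball in $\mathbb R^n$.

An *ellipsoid* is a set $c+P^{1/2}B$ with $P$ positive definite. Its support function is $c^T\xi+(\xi^TP\xi)^{1/2}$. Its *aspect ratio* is its longest semiaxis divided by its shortest.

A continuous convex function $f:B\to\mathbb R$ is *ellipsoidal* iff it equals $1$ on the boundary of $B$, its minimum $f_*=f(x_*)$ is less than $1$, and for $f_*<t\le1$ the set $E_t=\{f\le t\}$ is an ellipsoid $c_t+P_t^{1/2}B$.

The *gap* of $x$ is $\Delta(x)=(f(x)-f_*)/(1-f_*)$.

An *evaluation* at an interior point of $B$ returns the exact value of $f$ and one subgradient. Other computation is free.

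$N(n,\varepsilon)$ is the least $N$ for which some randomized algorithm has, with probability at least $\frac12$, a point of gap at most $\varepsilon$ among its first $N$ evaluations. This must hold for each ellipsoidal $f$ and each choice of subgradients.

These definitions have the following consequences.

1) *Concavity.* Convexity of $f$ gives $E_{\lambda s+(1-\lambda)t}\supseteq\lambda E_s+(1-\lambda)E_t$ for $0\le\lambda\le1$. So each half-width $(\xi^TP_t\xi)^{1/2}$ is concave in $t$. For $s\le t$ and $\theta=(s-f_*)/(t-f_*)$, convexity also gives

$$x_*+\theta(E_t-x_*)\subseteq E_s\subseteq E_t,\qquad\text{and hence}\qquad\theta^2P_t\le P_s\le P_t.\tag{2.1}$$

2) *Centers.* The center $c_t$ is the midpoint of $x_*$ and $2c_t-x_*\in E_t$, so $f(c_t)-f_*\le\frac12(t-f_*)$. Convexity along radii then gives, for $0\le\rho\le1$,

$$f(x)-f_*\le\tfrac12(1+\rho)(t-f_*)\quad\text{on }c_t+\rho(E_t-c_t).\tag{2.2}$$

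3) *Normals.* At an interior point $p$ with positive gap, each subgradient is a nonzero outward normal to $E_{f(p)}$.

4) *Conics.* Davidon's normalized conic $\frac12x^Tx/(1-a^Tx)^2$, $a\ne0$, has level sets $\|a\|\|x\|\le e(1-a^Tx)$, and it is convex where $\|a\|\|x\|\le1+a^Tx$ [4, § 2]. For $e\le\frac13$ the first inequality implies the second. The restriction of the conic to such a level set is therefore ellipsoidal, after affine changes of variables and values.

## 3. Distortion of level sets

Set

$$\alpha=\tfrac12+\tfrac1{\sqrt8},\qquad\beta=\tfrac12-\tfrac1{\sqrt8},\qquad\text{so that}\quad\alpha-\beta=\tfrac1{\sqrt2}.$$

Define $\Phi(0,0)=0$. Elsewhere in $\mathbb R^2$, let $\Phi(u,v)$ be the unique $t>0$ with

$$u^2t^{-2\beta}+v^2t^{-2\alpha}=1.$$

This function is continuous, increasing in $|u|$ and $|v|$, and analytic away from the origin.

**THEOREM 2.** (i) *Let $f$ be ellipsoidal, $f_*<s<t\le1$, and $\theta=(s-f_*)/(t-f_*)$. In coordinates making $E_t$ a ball, the aspect ratio of $E_s$ is at most $e^{\sqrt2}\theta^{-1/\sqrt2}$.*

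(ii) *$\Phi$ is convex. Hence the exponent in* (i) *cannot be lowered.*

*Proof.* (i) Shift the values so that $f_*=0$. Restrict all the forms $P_r$ to the plane of a longest and a shortest axis of $E_s$. Let $D$ be the logarithm of the aspect ratio, and set $L=\log(1/\theta)$. For an integer $J\ge2$, set $h=L/J$ and $t_j=se^{jh}$, and write $P_j$ for the restricted form at level $t_j$.

Write the eigenvalues of $P_{j+1}$ relative to $P_j$ as $e^{2\mu_j\pm\delta_j}$, with $\delta_j\ge0$. By (2.1), both $\mu_j$ and $\delta_j$ lie in $[0,h]$. Multiplying the extreme Rayleigh quotients gives $D\le\sum_{j=0}^{J-1}\delta_j$.

Fix $0<j<J$ and choose a basis with $P_j=I$. For $\xi=(\cos\phi,\sin\phi)^T$ and any symmetric $2\times2$ matrix $P$, the inequality $\xi^TP\xi\ge\frac12\operatorname{tr}P$ holds on a closed half circle of values of $2\phi$. Any two closed half circles meet. So for some unit $\xi$, the numbers $w_\pm=(\xi^TP_{j\pm1}\xi)^{1/2}$ satisfy

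$$w_+^2\ge e^{2\mu_j}\cosh\delta_j,\qquad w_-^2\ge e^{-2\mu_{j-1}}\cosh\delta_{j-1}.$$

Now $t_j=\lambda t_{j+1}+(1-\lambda)t_{j-1}$ with $\lambda=1/(1+e^h)$. Concavity gives

$$1\ge\lambda w_++(1-\lambda)w_-\ge2\sqrt{\lambda(1-\lambda)w_+w_-},$$

so $w_+w_-\le\cosh^2(h/2)\le e^{h^2/4}$. Therefore

$$\mu_j-\mu_{j-1}+\tfrac12\log\cosh\delta_j+\tfrac12\log\cosh\delta_{j-1}\le h^2/4.$$

Sum over $0<j<J$. Since $\log\cosh$ is convex and increasing on $[0,\infty)$,

$$J\log\cosh(D/J)\le\sum_{j=0}^{J-1}\log\cosh\delta_j\le\frac{Jh^2}4+h+\frac{h^2}2.$$

Multiply by $J$ and let $J\to\infty$ to get $D^2/2\le L^2/4+L$. Thus $D\le(L+2)/\sqrt2$.

(ii) The support function of $\{\Phi\le t\}$ at $\xi\ne0$ is $w(t)=(\xi_1^2t^{2\beta}+\xi_2^2t^{2\alpha})^{1/2}$. Set $p=\xi_2^2t^{2\alpha}/w^2$. Then $\mu=tw'/w$ equals $\frac12+(p-\frac12)/\sqrt2$, and

$$t^2w''/w=2(\alpha-\beta)^2p(1-p)+\mu^2-\mu=-\tfrac12\big(p-\tfrac12\big)^2\le0.$$

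So the epigraph of $\Phi$ is the intersection of the convex sets $\{t\ge0,\ \xi_1u+\xi_2v\le w(t)\}$. On the unit disc $\Phi$ is ellipsoidal, and its level set at height $\theta$ has aspect ratio $\theta^{\beta-\alpha}$. □

## 4. An optimal algorithm

The algorithm moves repeatedly to an approximate center of the current level set. It rescales only after the level sets may have become badly distorted. In counting evaluations, assume throughout that no point evaluated so far has gap at most $\varepsilon$.

The algorithm keeps linear coordinates in which a *reference* level set has its semiaxes in $[\frac12,2]$. Let $\Delta_0>\varepsilon$ be the gap on the boundary of that set. In this section norms refer to these coordinates, while $B$ still denotes the original domain. By (2.1), the coordinate change and its inverse have norms at most $2/\varepsilon$.

Let $p\in(1-\varepsilon/2)B$ be an evaluated point in the reference set, with unit normal $\nu$. Set $\theta=\Delta(p)/\Delta_0$ and $\Pi=I-\nu\nu^T$. The level set $E=c+P^{1/2}B_1$ through $p$, where $B_1$ is the current unit ball, is

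$$E=\{p+s:Q(s)\le0\},\qquad Q(s)=\nu^Ts+\tfrac12s^TAs,\qquad A=\frac{P^{-1}}{\|P^{-1}(p-c)\|}.$$

Its semiaxes are at most $2$, and the shortest, $a$, is at least $\theta/2$. The denominator of $A$ lies in $[\frac12,1/a]$. Hence $1/a\le\|A\|\le2/a^2$ and $\lambda_{\min}(A)\ge a/4$, so

$$\|A\|\le8/\theta^2,\qquad\lambda_{\min}(A)\ge1/(4\|A\|).\tag{4.1}$$

Also $c=p-A^{-1}\nu$ and $P=(\nu^TA^{-1}\nu)A^{-1}$.

**LEMMA 1.** *Let $0<\delta<1$.*

(a) *For a unit vector $v\perp\nu$, one evaluation gives $\Pi Av$ to within $\delta$.*

(b) *Given $K\ge\max(2,\|A\|)$, $O(\log(K/\delta))$ evaluations give $A\nu$ to within $\delta$.*

*After* (b), *one evaluation gives $Av$ to within $3\delta$ for any unit vector $v$.*

*Proof.* (a) In this part the constants depend only on $\varepsilon$. Evaluate at $y=p+hv$, with $h>0$ small. The distance from $y$ to $E$ is $O(h^2)$. Since $\Delta$ is convex with values in $[0,1]$, it is $O(1)$-Lipschitz on $(1-\varepsilon/4)B$. Hence $0\le\Delta(y)-\Delta(p)=O(h^2)$.

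By (2.1), the support functions of $E$ and of the level set through $y$ differ by $O(h^2)$ on unit vectors. Their odd and even parts show that the latter set has center $c+O(h^2)$ and matrix $P+O(h^2)$. The subgradient $g$ at $y$ is thus parallel to $\nu+hAv+O(h^2)$, and

$$g/(\nu^Tg)=\nu+h\Pi Av+O(h^2).$$

A suitable $h$ can therefore be chosen from $\varepsilon$ and $\delta$.

(b) The ray from $p$ in direction $-\nu$ leaves $E$ at $q=p-\ell\nu$, where $\ell=2/(\nu^TA\nu)\in[2/K,4]$. The gradient of $Q$ at $-\ell\nu$ is $w=\nu-\ell A\nu$. It satisfies $\nu^Tw=-1$ and $1\le\|w\|\le1+4K$.

For small $\eta>0$, bisection with $O(\log(1/\eta))$ evaluations finds $y=p-\ell'\nu$ with $\ell<\ell'\le\ell+\eta$. It also gives a unit vector $g$ with $g^T(z-y)\le0$ for all $z\in E$. Take for $g$ a normalized subgradient if $y$ is interior to $B$, and otherwise a normal separating $y$ from $B$.

Since $A\le KI$, the set $E$ contains the ball with center $q-w/K$ and radius $\|w\|/K$. Maximizing $g^Tz$ over this ball gives $\|w\|-g^Tw\le K\eta$, so

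$$\big\|g-w/\|w\|\big\|^2\le2K\eta.$$

For $\eta$ below a fixed negative power of $K$, the vector $(\nu+g/\nu^Tg)/\ell'$ is then within $K^{O(1)}\sqrt\eta$ of $(\nu-w)/\ell=A\nu$. This proves (b).

The last assertion follows from $Av=(\nu^Tv)A\nu+\Pi A\Pi v+((A\nu)^T\Pi v)\nu$. □

**LEMMA 2.** *Given $K\ge\max(2,\|A\|)$ and a bound $r\ge2$ on the aspect ratio of $E$, $O(r+\log K)$ evaluations give a point of $c+\frac15(E-c)$.*

*Proof.* Set $k=\lceil2r\rceil$ and $\delta=(kK)^{-C}$, with $C$ a large absolute constant. Starting from $v_1=\nu$, use Lemma 1 to compute $y_i$ within $\delta$ of $Av_i$. Orthonormalize $y_i$ against $v_1,\dots,v_i$ to get $v_{i+1}$. Stop after $k$ products, or earlier if $y_i$ is in the span of $v_1,\dots,v_i$.

Let $V$ be the span of the vectors multiplied, and set $\tilde A=A+\sum(y_i-Av_i)v_i^T$. Then $\|\tilde A-A\|\le k\delta$, the action of $\tilde A$ on $V$ is known, and $V$ contains $\tilde A^j\nu$ for $j<k$. Return $p+s$, where $s$ minimizes $\nu^Ts+\frac12s^T\tilde As$ over $\{s\in V:\|s\|\le4\}$.

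To check this point, let $\lambda=\lambda_{\min}(A)\ge1/(4K)$. The spectrum of $A$ lies in $[\lambda,r^2\lambda]$. The usual Chebyshev construction gives a polynomial $\pi$ of degree less than $k$ such that, on this interval,

$$|1-x\pi(x)|\le2\Big(\frac{r-1}{r+1}\Big)^k<\frac1{10},\qquad\text{and hence}\quad|\pi(x)|\le8K.$$

Map the interval affinely onto $[-1,1]$. This takes $A$ and $\tilde A$ to matrices $X$ and $Y$ with $\|Y-X\|\le\eta=3Kk\delta$. The recurrence for the Chebyshev polynomials $T_j$ and $U_j$ gives

$$T_j(Y)-T_j(X)=U_{j-1}(X)(Y-X)+2\sum_{i=1}^{j-1}U_{j-1-i}(X)(Y-X)T_i(Y).$$

Since $\|U_i(X)\|\le i+1$ and $2k^2\eta\le1$, induction bounds the norm of this difference by $2j^2\eta$ for $j\le k$. The Chebyshev coefficients of $\pi$ are at most $16K$ in modulus, so $\|\pi(\tilde A)-\pi(A)\|\le96k^4K^2\delta$.

Write $\|s\|_A^2=s^TAs$ and $s_*=-A^{-1}\nu$. Then $\|s_*\|_A^2\ge1/K$ and $2Q(s)=\|s-s_*\|_A^2-\|s_*\|_A^2$. For large $C$, the vector $s_1=-\pi(\tilde A)\nu\in V$ satisfies $\|s_1-s_*\|_A\le\frac18\|s_*\|_A$. In particular $p+s_1\in E$, so $\|s_1\|\le4$. The returned $s$ therefore has $Q(s)\le Q(s_1)+16k\delta$, which gives $\|s-s_*\|_A\le\frac15\|s_*\|_A$. □

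**LEMMA 3.** *Without knowledge of $\theta$, $n+O(\log(2/\theta))$ evaluations give coordinates in which the semiaxes of $E$ lie in $[\frac12,2]$.*

*Proof.* By Lemma 1(a), $n-1$ evaluations give a matrix $S$ within $\varepsilon^C$ of $\Pi A\Pi$, where $C$ is a large absolute constant. Test $\lambda=4,2,1,\dots$ until $p-\lambda\nu\in E$. By (4.1) this takes $O(\log(2/\theta))$ tests, and it ends with $\ell/2<\lambda\le\ell$.

Set $K=2+\|S\|+2/\lambda$. Since $A$ is positive definite, $\|A\|\le\|\Pi A\Pi\|+\nu^TA\nu$. Thus

$$\max(2,\|A\|)\le K\le3+3\|A\|\le27/\theta^2\le27/\varepsilon^2.$$

With $O(\log K)$ more evaluations, Lemma 1(b) and $S$ give a symmetric $\tilde A$ within $1/(8K)$ of $A$. By (4.1), $\frac12A\le\tilde A\le\frac32A$. So $\tilde P=(\nu^T\tilde A^{-1}\nu)\tilde A^{-1}$ lies between $\frac49P$ and $4P$. Take coordinates in which $\tilde P=I$. □

**ALGORITHM.**

*Input:* $\varepsilon$, a positive integer $R$, and a subalgorithm for evaluating $f$. Write $\theta_j=(3/5)^j$.

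*Step 0.* Evaluate at $p=0$, and take $B$ as the reference set.

*Step 1.* For $j=1,\dots,R$, run the procedure of Lemma 2 at $p$ with $K=8/\theta_j^2$ and $r=17\theta_j^{-1/\sqrt2}$. If its result $x$ lies in $(1-\varepsilon/2)B$, evaluate there, and replace $p$ by $x$ if $f(x)<f(p)$.

*Comment.* The bounds $K$ and $r$ may fail when $p$ is better than expected. The run still uses only $O(r+\log K)$ evaluations. It is abandoned if an operation is undefined.

*Step 2.* Change coordinates by Lemma 3, make $E_{f(p)}$ the reference set, and return to Step 1.

**THEOREM 3.** *If $\theta_R\le\varepsilon$, the algorithm reaches gap at most $\varepsilon$ within $O(\theta_R^{-1/\sqrt2})$ evaluations. For any $R$, it does so within*

$$\Big(1+\frac{\log(1/\varepsilon)}{\log(1/\theta_R)}\Big)\Big(n+O(\theta_R^{-1/\sqrt2})\Big)+O(\log(1/\varepsilon))\tag{4.2}$$

*evaluations.*

*Proof.* Show by induction that $\Delta(p)\le\theta_j\Delta_0$ after the $j$th pass in Step 1. If this holds before the pass, it persists. Otherwise $\theta_j<\theta\le\theta_{j-1}$. Then $K$ is valid by (4.1), and $r$ is valid by Theorem 2, since the reference set has aspect ratio at most $4$ and $4e^{\sqrt2}<17$.

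So $x\in c+\frac15(E-c)$, and (2.2) gives $\Delta(x)\le\frac35\Delta(p)\le\theta_j\Delta_0$. Moreover $x+\frac45(E-c)\subseteq B$ and $E-c\supseteq\varepsilon B$, so $x$ is accepted. This completes the induction.

Step 1 costs $O(\theta_R^{-1/\sqrt2})$ evaluations, which proves the first assertion. Each cycle multiplies the gap by at most $\theta_R$, so the first factor in (4.2) bounds the number of cycles begun. The values of $\theta$ in successive executions of Step 2 have product greater than $\varepsilon$. Summing the costs in Lemma 3 gives (4.2). □

The upper bounds in Theorem 1 follow. For $\varepsilon\ge n^{-\sqrt2}$, take the least $R$ with $\theta_R\le\varepsilon$. Otherwise take the least $R$ with $\theta_R\le(n/\log n)^{-\sqrt2}$. Then (4.2) is at most

$$\Big(1+\frac{\log(1/\varepsilon)}{\sqrt2\log(n/\log n)}\Big)\Big(n+O\Big(\frac n{\log n}\Big)\Big)+O(\log(1/\varepsilon)).$$

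## 5. Hard functions

The construction uses $\Phi$ to hide a random linear system in one level set. A new system is then placed inside that level set, and so on.

**LEMMA 4.** *For each $\delta\in(0,1)$ there is a $\kappa\in(0,1)$ with the following property. For each $m\ge1$ there is a random pair $M\in\mathbb R^{m\times m}$, $z\in\mathbb R^m$, with $\|M\|\le1$ and $\|z\|\le1$, such that any deterministic algorithm which evaluates*

$$q_0(y)=\|M(y-z)\|^2$$

*and its gradient at no more than $k=\lceil(1-\delta)m\rceil$ points finds $q_0\ge\kappa^2/m^2$ at all of them, with probability at least $1-\delta$.*

*Proof.* Let $G=[G',g]$ be an $m\times(m+1)$ matrix of independent standard Gaussian entries. Set $y_*=-(G')^{-1}g$, so that $\zeta=(y_*,1)$ spans the kernel of $G$. First consider an algorithm which evaluates $\|G(y,1)\|^2=\|G'(y-y_*)\|^2$ at $y_1,\dots,y_k$.

Start with $V_0=W_0=\{0\}$. At the $j$th evaluation, enlarge $V_{j-1}$ by an orthogonal unit vector $v_j$ to a space $V_j$ containing $(y_j,1)$, and reveal $Gv_j$. Set $W_j=GV_j$, and reveal $G^Tw_j$ for a unit vector $w_j\in W_j$ orthogonal to $W_{j-1}$. Such a vector exists almost surely. These data determine the value and gradient at $y_j$.

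Given the first $j$ steps, the compression of $G$ from $V_j^\perp$ to $W_j^\perp$ is again standard Gaussian. Indeed, each step reveals one column and then one row of the previous compression, in orthonormal bases determined by earlier data. The kernel of this compression is therefore a uniformly random line in $V_j^\perp$.

Since $GV_j=W_j$, that line contains the projection $\zeta_j$ of $\zeta$ on $V_j^\perp$. So

$$\|\zeta_{j+1}\|=\|\zeta_j\|\sin\phi_j,$$

where $\phi_j$ is the angle between the line and $v_{j+1}$, a vector determined by the first $j$ steps.

For a uniform line in dimension $d\ge2$, the mean of $\log(1/\sin^2\phi)$ is $O(1/d)$. It is finite for each such $d$, and for $d\ge4$ it is at most $\mathbb E\cot^2\phi=1/(d-3)$. For $j<k$, the dimension $d=m+1-j$ exceeds $\delta m+1$. Summing gives

$$\mathbb E\log(\|\zeta\|/\|\zeta_k\|)=O(1/\delta).$$

Three standard facts will also be used: $\mathbb E\|G'\|\le2\sqrt m$ [3]; $\Pr\{\sigma_{\min}(G')\le\eta/\sqrt m\}\le2.35\,\eta$ [12]; and $\|y_*\|^2$ is distributed as a ratio $\chi_m^2/\chi_1^2$ of independent variables, because $\ker G$ is uniform. With Markov's inequality they give a $\Gamma>1$, depending only on $\delta$, such that with probability at least $1-\delta$,

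$$\|G'\|\le\Gamma\sqrt m,\quad\sigma_{\min}(G')\ge\frac1{\Gamma\sqrt m},\quad\frac{\sqrt m}\Gamma\le\|y_*\|\le\Gamma\sqrt m,\quad\|\zeta_k\|\ge\frac{\|\zeta\|}\Gamma.$$

Since $(y_j,1)\in V_k$, we have $\|y_j-y_*\|\ge\|\zeta_k\|$. So on this event $\|G'(y_j-y_*)\|\ge\Gamma^{-3}$ for every $j$.

Set $M=G'/(\Gamma\sqrt m)$, $z=y_*/(\Gamma\sqrt m)$ and $\kappa=\Gamma^{-5}$, and rescale the evaluation points accordingly. Finally, condition on $\|M\|\le1$ and $\|z\|\le1$. This can only increase the probability of the displayed event. □

Fix $\delta$ and $m\le n$, and let $x'$ denote the first $m$ coordinates of $x\in B$. Define

$$\tau=\Big(\frac\kappa{4m}\Big)^{\sqrt2},\qquad\omega=\frac{(\tau/2)^\beta}{\sqrt2},\qquad q(x)=\tfrac14\|M(x'-\omega z)\|^2=\tfrac14\omega^2q_0(x'/\omega),$$

$$F(x)=\Phi(u,v),\qquad u=\big((1-\omega^2)\|x\|^2+\omega^2-q(x)\big)^{1/2},\qquad v=q(x)^{1/2}.$$

**LEMMA 5.** *$F$ is nonnegative, analytic and ellipsoidal. Its value and gradient at $x$ are determined by $x$ and one evaluation of $q_0$ at $x'/\omega$. Furthermore:*

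(i) $F(x)\ge1-7(1-\|x\|)$;

(ii) $\min F\le\tau/2$;

(iii) *$F(x)>\tau$ whenever $q_0(x'/\omega)\ge\kappa^2/m^2$.*

*Proof.* Since $q(x)\le\frac12\|x\|^2+\frac12\omega^2$ and $\omega^2\le\frac12$, the quadratic $u^2$ is positive on all of $\mathbb R^n$. So $u$, like $v$, is the norm of an affine map. Since $\Phi$ is convex and increasing in nonnegative arguments, $F$ is convex.

For $0<t\le1$, the inequality $F(x)\le t$ is equivalent to

$$t^{-2\beta}\big((1-\omega^2)\|x\|^2+\omega^2\big)+(t^{-2\alpha}-t^{-2\beta})\,q(x)\le1,\tag{5.1}$$

with equality iff $F(x)=t$. This describes an ellipsoid for $t>\min F$, and it describes $B$ for $t=1$. Implicit differentiation gives analyticity and the assertion about evaluations.

Putting $t=F(x)$ in (5.1) gives $F(x)\ge\|x\|^{1/\beta}\ge\|x\|^7$, which implies (i). At $x=(\omega z,0)$ we have $v=0$ and $u\le\sqrt2\,\omega$, so $F\le(\sqrt2\,\omega)^{1/\beta}=\tau/2$. Under the hypothesis of (iii),

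$$v\ge\frac{\omega\kappa}{2m}>\tau^\beta\frac\kappa{4m}=\tau^\alpha,$$

so $F\ge\Phi(0,v)=v^{1/\alpha}>\tau$. □

**THEOREM 4.** *For each $\delta\in(0,\frac13)$ there is a $b\in(0,1)$ such that, for all positive integers $m\le n$ and $L$,*

$$\varepsilon<(b\,m^{-\sqrt2})^L\quad\text{implies}\quad N(n,\varepsilon)\ge(1-3\delta)(1-\delta)\,mL.$$

*Proof.* Set $\sigma=\tau/28$, which has the form $b\,m^{-\sqrt2}$. Let $F_1,\dots,F_L$ be independent copies of $F$. Let $S_i$ be the affine map, with symmetric positive definite linear part, which takes $B$ onto $\{F_i\le\tau\}$. Set $H_{L+1}(x)=\|x\|^2$. For $i=L,\dots,1$, define

$$H_i=F_i\ \text{ outside }S_iB,\qquad H_i(S_iy)=\tau-\sigma\big(1-H_{i+1}(y)\big)\ \text{ for }y\in B.$$

First show by downward induction that each $H_i$ is ellipsoidal and satisfies inequality (i) of Lemma 5. Both properties hold for $H_{L+1}$. If they hold for $H_{i+1}$, then (2.2) and Lemma 5(ii) give

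$$F_i(S_iy)\le\tau-\tfrac14\tau(1-\|y\|)=\tau-7\sigma(1-\|y\|)\le H_i(S_iy).$$

Thus $H_i\ge F_i$ everywhere, and $H_i$ inherits (i).

The function $H_i$ is continuous, and it is locally convex away from the boundary of $S_iB$. On that boundary it equals $F_i$, so the tangent planes of $F_i$ support it. A continuous function with a local affine support at every interior point is convex. The level sets of $H_i$ are those of $F_i$ at levels at least $\tau$, and affine images of those of $H_{i+1}$ at lower levels. This completes the induction.

Take $f=H_1$. Let $D_i$ be the interior of $S_1\cdots S_iB$, and let $D_0$ be the interior of $B$. Outside $D_L$ we have $f-f_*\ge\sigma^L$, while $1-f_*\le1$. So every point of gap at most $\varepsilon$ lies in $D_L$.

On $D_{i-1}\setminus D_i$, the function $f$ is $F_i$ after affine changes of variables and values. Answer an evaluation there with the gradient of this transformed $F_i$. It is a subgradient of $f$ because $H_i\ge F_i$.

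Fix a deterministic algorithm, and let $T_i\le\infty$ be the index of its first evaluation in $D_i$. Call stage $i$ *short* if $T_{i-1}<\infty$ and $T_i<T_{i-1}+k$, with $k$ as in Lemma 4.

Condition on $F_1,\dots,F_{i-1}$. They determine $D_{i-1}$, the index $T_{i-1}$, and all answers outside $D_{i-1}$. Suppose $T_{i-1}$ is finite, and consider the modified run in which the transformed $F_i$ supplies every answer in $D_{i-1}$. Its $k$ evaluations starting at $T_{i-1}$ can be simulated with at most $k$ evaluations of the quadratic $q_0$ belonging to $F_i$. By Lemmas 4 and 5(iii), with probability at least $1-\delta$ none of them lies in $D_i$. In that case the actual run agrees with the modified run through these evaluations. So stage $i$ is short with probability at most $\delta$.

By Markov's inequality, with probability at least $\frac23$ at most $3\delta L$ stages are short, and then $T_L>(1-3\delta)kL$. Averaging over random seeds gives the same conclusion for a randomized algorithm. Hence on some $f$ it succeeds within $(1-3\delta)kL$ evaluations with probability at most $\frac13$. □

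*Proof of the lower bounds in Theorem 1.* Take $\delta=\frac16$, $L=1$, and the largest $m\le n$ with $m<(b/\varepsilon)^{1/\sqrt2}$. Theorem 4 shows that $N(n,\varepsilon)$ is at least a constant times $\min(n,\varepsilon^{-1/\sqrt2})$. If there is no such $m$, the same bound follows from $N\ge1$.

Next take $m=n$ and the largest admissible $L$. This gives

$$N(n,\varepsilon)\ge(1-3\delta)(1-\delta)\,n\left(\frac{\log(1/\varepsilon)}{\sqrt2\log n+\log(1/b)}-1\right),$$

an inequality which is trivial if no $L\ge1$ is admissible. With $\delta=\frac16$, the two bounds together give both orders of magnitude. For the leading constant, take the limit with $\delta$ fixed, and then let $\delta\to0$. □

## 6. Summary and conclusions

Between $n+1$ evaluations for conics and order $n\log(1/\varepsilon)$ for general convex functions, ellipsoidal level sets by themselves save a factor of order $\log n$ at high accuracy, and no more. The function $\Phi$ shows that Theorem 2 is sharp, and it also generates the hard examples.

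These results count exact evaluations and say nothing about rounding errors. They assume that the top level set is known. The hard functions of Theorem 4 are only piecewise analytic, although Lemmas 4 and 5 alone give the order $\varepsilon^{-1/\sqrt2}$ with analytic functions.

The closest earlier algorithms keep more structure. Spedicato [14] treated increasing functions of a quadratic, Gourgeon and Nocedal [6] gave a conjugate gradient method for conics, and Lukšan [8] treated extended conic functions. Each of these classes is built from one fixed quadratic and at most one affine function. Behling et al. [1] step to centers of planar ellipses fitted to level sets. Lemma 2 follows the familiar practice of running a Krylov method on gradient differences [11]. It differences only the normals, so $f$ need not be differentiable.

Lower bounds for quadratics against deterministic algorithms are due to Nemirovsky and Yudin [9], [10]. The conditioning argument in Lemma 4 comes from Braverman, Hazan, Simchowitz and Woodworth [2], and hidden null spaces of Wishart matrices also appear in [15]. Sharp orders for randomized solution of linear systems are studied in [5], [13], and the Chebyshev estimate in Lemma 2 is classical [7]. No novelty is claimed for these tools. To the author's knowledge, the distortion bound, the nested construction and the resulting complexity are new.
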